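# A Note on Sharp Error Estimates for Interior Penalty Methods: Smoothness versus Growth

Claude

*Autonomous unpublished manuscript*

**Summary.** We study global solutions of barrier subproblems that converge to a solution of a nonconvex program. Suppose that the Mangasarian–Fromovitz constraint qualification holds, the objective has growth of order $p$, and the data agree with polynomials up to a remainder of order $s$. For $s\ge p$, the error of the log-barrier method with parameter $\sigma$ is $O(\sigma^{1/p})$. For $s<p$, the optimality gap is at most $a_1\sigma|\ln\sigma|+a_2\sigma\ln|\ln\sigma|+O(\sigma)$, with explicit coefficients that are attained in the worst case. In particular, the estimate $O(\sigma^{1/2}|\ln\sigma|^{1/2})$ of Izmailov and Solodov under quadratic growth is sharp for $C^1$ data, which answers their question, while its logarithm can be removed when the derivatives are Lipschitz. For $C^\infty$ data with growth of finite order, we characterize when the gap is $O(\sigma)$, without any constraint qualification. The inverse barrier is also treated.

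## 1 Introduction and Preliminaries

The object of this note is the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid G(x)\le 0\}, \tag{1}$$

with differentiable $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb R^m$. Let $D^0=\{x\mid G(x)<0\}$ be nonempty. An interior penalty method [3] solves, for decreasing values of $\sigma>0$, the subproblems

$$\text{minimize } \varphi_\sigma(x)=f(x)+\sigma\sum_{i=1}^m b(-G_i(x))\quad\text{subject to } x\in D^0. \tag{2}$$

We deal with the logarithmic barrier

$$b(t)=-\ln t \tag{3}$$

and the inverse barrier

$$b(t)=1/t. \tag{4}$$

Our standing assumptions are those of Izmailov and Solodov [7]. The point $\bar x$ solves (1), and $f'$ and $G'$ are continuous at $\bar x$. For each small $\sigma>0$, $x_\sigma$ is a global solution of (2), and $x_\sigma\to\bar x$ as $\sigma\to0+$. We wish to estimate the Euclidean distance $\|x_\sigma-\bar x\|$ and the gap

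$$\Delta_\sigma=f(x_\sigma)-f(\bar x).$$

Let $A=\{i\mid G_i(\bar x)=0\}$. We call the vectors $g_0=f'(\bar x)$ and $g_i=G_i'(\bar x)$, $i\in A$, the *linearization* of the problem. They determine the multiplier set and the critical cone,

$$\mathcal M=\Big\{\mu\in\mathbb R^m_+\ \Big|\ g_0+\sum_{i\in A}\mu_ig_i=0,\ \ \mu_i=0\ \ \forall i\notin A\Big\},$$

$$C=\{\xi\in\mathbb R^n\mid\langle g_i,\xi\rangle\le0\ \ \forall i\in A\cup\{0\}\}.$$

The *Mangasarian–Fromovitz constraint qualification* (MFCQ) requires a vector $\bar\xi$ with $\langle g_i,\bar\xi\rangle<0$ for all $i\in A$. It makes $\mathcal M$ nonempty and compact. Linear independence of the $g_i$, $i\in A$, is abbreviated LICQ. When $\mathcal M\neq\emptyset$, set

$$A_+=\{i\mid \mu_i>0\text{ for some }\mu\in\mathcal M\},\qquad A_0=A\setminus A_+,\qquad \rho=\min_{\mu\in\mathcal M}|\{i\mid\mu_i>0\}|.$$

*Strict complementarity* means that $A_0=\emptyset$. *Growth of order* $p\ge1$ means that, for some $\gamma>0$ and some neighborhood $U$ of $\bar x$,

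$$f(x)\ge f(\bar x)+\gamma\|x-\bar x\|^p\quad\forall x\in D\cap U. \tag{5}$$

Under MFCQ and quadratic growth ($p=2$), Theorem 3 of [7] gives, for the log-barrier,

$$\Delta_\sigma=O(\sigma|\ln\sigma|),\qquad \|x_\sigma-\bar x\|=O(\sigma^{1/2}|\ln\sigma|^{1/2}). \tag{6}$$

Whether these estimates are sharp is left open there.

The logarithm is known to be unnecessary under various additional assumptions. This is so for convex problems, and for twice continuously differentiable problems with convex active constraints [7, Theorems 1 and 4]. Wright and Orban [12] assume second-order smoothness, MFCQ, and the second-order sufficient condition for *every* multiplier. They obtain a distance of order $\sigma$ under strict complementarity, and of order $\sigma^{1/2}$ without it. The strictly complementary case is also analyzed in [6], and is extended to semidefinite constraints in [11]. Another line of work obtains convergence of barrier trajectories from analytic or definable structure of the data [1, 5], with Hölder rates for polynomial problems in [1].

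Our goal is to determine when the logarithm is needed, and how large its coefficient can be. For a real $s\ge1$, we call the problem *$s$-smooth* at $\bar x$ if there are polynomials $P_i$, $i\in A\cup\{0\}$, such that

$$f(x)-f(\bar x)=P_0(x)+O(\|x-\bar x\|^s),\qquad G_i(x)=P_i(x)+O(\|x-\bar x\|^s),\quad i\in A. \tag{7}$$

Under the standing assumptions every problem is 1-smooth, and for $s=1$ we always take $P_i(x)=\langle g_i,x-\bar x\rangle$. For $s>1$, property (7) holds if near $\bar x$ the data belong to the *Hölder class of order* $s$, that is, to $C^{l,s-l}$ with $l=\lceil s\rceil-1$. In particular, Lipschitz first derivatives give $s=2$.

The estimates involve the numbers

$$\beta_\kappa=\frac{|A_0|}{\kappa}+|A_+|-\rho\quad(\kappa\ge1),\qquad q=\min\{s,2\},\qquad\beta=\beta_q. \tag{8}$$

We have $\beta_\kappa=0$ exactly when $\mu_A>0$ for every $\mu\in\mathcal M$. This is equivalent to LICQ together with strict complementarity, since a linear dependence among the $g_i$, $i\in A$, can be used to annul a component of a multiplier.

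Two known facts will be used. The first is the Goldman–Tucker theorem [4]: a solvable linear program has a strictly complementary primal-dual solution. Apply it to the minimization of $\langle g_0,\xi\rangle$ subject to $\langle g_i,\xi\rangle\le0$, $i\in A$. If $\mathcal M\ne\emptyset$, it gives a vector $\xi$ with

$$\langle g_i,\xi\rangle<0\quad\forall i\in A_0,\qquad\langle g_i,\xi\rangle=0\quad\forall i\in A_+\cup\{0\}. \tag{9}$$

If $C\ne\{0\}$, we can take $\|\xi\|=1$.

For the second fact, call a function *definable* if its graph is described by a first-order formula over $\mathbb R$ built from polynomial inequalities and power functions $t\mapsto t^a$, $t>0$, with fixed real exponents. By the theorems of Miller [9, 10], every definable $V:(0,\tau_0)\to(0,\infty)$ satisfies

$$V(\tau)\sim c\tau^\alpha\quad\text{as }\tau\to0+ \tag{10}$$

for some $c>0$ and $\alpha\in\mathbb R$. If all exponents in the formula are rational, then $V$ is semialgebraic, (10) is the leading term of its Puiseux expansion, and $\alpha$ is rational. If $V(\tau)/\tau^{\lambda}$ is bounded away from zero for small $\tau$, then $\alpha\le\lambda$. In that case there is a $K$ such that

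$$V(T)\le K(T/\tau)^{\lambda}V(\tau)\quad\text{for all small }T\ge\tau>0. \tag{11}$$

As in [7], we compare $x_\sigma$ with a strictly feasible test point. Our test point comes from a polynomial model of the problem, to which (11) applies even though $f$ and $G$ need not be definable. The general idea that a lower bound of finite order allows one to replace a function by its Taylor polynomial is familiar from the theory of sufficient jets [8].

Section 2 contains the estimates for the log-barrier, the proof of their sharpness, and the result without constraint qualifications. Section 3 gives computable estimates for the inverse barrier.

In all proofs we take $\bar x=0$ and $f(\bar x)=0$. The letters $c$ and $K$ denote positive constants that may change from line to line. Under MFCQ, the mean value theorem allows us to scale $\bar\xi$ so that, for $x$ near $0$ and small $t\ge0$,

$$f(x+t\bar\xi)\le f(x)+Kt,\qquad G_i(x+t\bar\xi)\le G_i(x)-t\quad\forall i\in A. \tag{12}$$

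## 2 Error Estimates for the Log-Barrier Method

In this section the barrier is (3). Write $\pi(x)=\prod_{i\in A}(-G_i(x))$, with empty products equal to one. If $y_\sigma\in D^0$ and $y_\sigma\to0$, optimality of $x_\sigma$ gives

$$\frac{\Delta_\sigma}{\sigma}\le\frac{f(y_\sigma)}{\sigma}+\ln\frac{\pi(x_\sigma)}{\pi(y_\sigma)}+o(1), \tag{13}$$

where the last term accounts for the inactive constraints.

We first relate the problem to its polynomial model. For $\tau>0$, define

$$X_\tau=\{x\mid\|x\|\le\tau^{1/s},\ P_i(x)\le\tau\ \ \forall i\in A\cup\{0\}\},\qquad u_i(x,\tau)=2\tau-P_i(x).$$

The set $X_\tau$ is compact and contains $0$, and $u_i(x,\tau)\ge\tau$ on it.

**Lemma 1.** *Let MFCQ hold, and let the problem be $s$-smooth at $\bar x=0$, with $f(0)=0$. There is a $K_0\ge1$ such that the following hold for all small $\tau>0$.*

(a) *If $x\in D$ and $K_0(f(x)+\|x\|^s)\le\tau$, then $x\in X_\tau$ and $-G_i(x)\le u_i(x,\tau)$ for $i\in A$.*

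(b) *For every $x\in X_\tau$ there is a $y\in D^0$ with $\|y-x\|\le K_0\tau$, $f(y)\le K_0\tau$, and $-G_i(y)\ge u_i(x,\tau)$ for $i\in A$.*

(c) *There is an $x\in X_\tau$ with $u_i(x,\tau)\ge\tau^{1/q}/K_0$ for $i\in A_0$.*

*Proof.* Choose $\ell\ge1$ so that the remainders in (7) are at most $\ell\|x\|^s$ in absolute value near $0$. Since $f\ge0$ and $G\le0$ on $D$, assertion (a) holds for any $K_0\ge\ell$.

For (b), put $y=x+(\ell+2)\tau\bar\xi$. By (12),

$$G_i(y)\le P_i(x)+\ell\tau-(\ell+2)\tau=-u_i(x,\tau)<0\quad\forall i\in A,$$

and $f(y)\le(1+\ell)\tau+K(\ell+2)\tau$. The inactive constraints are negative at $y$ by continuity.

For (c), put $x=\delta\tau^{1/q}\xi$, with $\xi$ from (9) and a small fixed $\delta>0$. Since $q\le s$, we have $\|x\|\le\tau^{1/s}$. Since $P_i(x)=\langle g_i,x\rangle+O(\|x\|^2)$ and $q\le2$, a sufficiently small $\delta$ gives

$$P_i(x)\le\delta\tau^{1/q}\langle g_i,\xi\rangle+\tau\quad\forall i\in A\cup\{0\}.$$

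Now (9) yields the assertion. $\square$

The next inequality is the main step. It requires no growth condition.

**Proposition 1.** *Let MFCQ hold, and let the problem be $s$-smooth at $\bar x$. Then*

$$\Delta_\sigma\le\beta\sigma\ln\Big(1+\frac{\|x_\sigma-\bar x\|^s}{\sigma}\Big)+O(\sigma). \tag{14}$$

*Proof.* Set $(\mu_\sigma)_i=-\sigma/G_i(x_\sigma)$, so that

$$f'(x_\sigma)+\sum_{i=1}^m(\mu_\sigma)_iG_i'(x_\sigma)=0.$$

The components with $i\notin A$ tend to zero, and scalar multiplication by $\bar\xi$ shows that the others are bounded. Hence all accumulation points of $\mu_\sigma$ lie in $\mathcal M$, as noted in [7].

Every element of $\mathcal M$ has at least $\rho$ positive components, all indexed by $A_+$. Passing to convergent subsequences, we see that there is an $\eta>0$ such that, for each small $\sigma$, at least $\rho$ indices $i\in A_+$ satisfy $(\mu_\sigma)_i\ge\eta$. Thus there is a set $S\subset A_+$, depending on $\sigma$, with

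$$|S|=\rho,\qquad -G_i(x_\sigma)\le\sigma/\eta\quad\forall i\in S. \tag{15}$$

For each of the finitely many possible sets $S$, consider the definable function

$$V_S(\tau)=\max_{x\in X_\tau}\prod_{i\in A\setminus S}u_i(x,\tau).$$

Lemma 1(c) and the bound $u_i\ge\tau$ give $V_S(\tau)\ge c\tau^{\beta}$. Therefore (11) holds for all these functions with $\lambda=\beta$ and a common constant.

Let $T=K_0(\sigma+\Delta_\sigma+\|x_\sigma\|^s)$. Then $T\ge\sigma$ and $T\to0$. By (15), Lemma 1(a) and (11),

$$\pi(x_\sigma)\le(\sigma/\eta)^\rho V_S(T)\le K(T/\sigma)^\beta\sigma^\rho V_S(\sigma).$$

Apply Lemma 1(b), with $\tau=\sigma$, to a maximizer in the definition of $V_S(\sigma)$. This gives $y_\sigma\in D^0$ with

$$y_\sigma\to0,\qquad f(y_\sigma)\le K_0\sigma,\qquad \pi(y_\sigma)\ge\sigma^\rho V_S(\sigma).$$

From (13) we conclude that

$$\Delta_\sigma/\sigma\le\beta\ln(T/\sigma)+O(1).$$

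If $\Delta_\sigma\le\sigma+\|x_\sigma\|^s$, this implies (14). Otherwise $T\le2K_0\Delta_\sigma$, so $z=\Delta_\sigma/\sigma$ satisfies $z\le\beta\ln z+O(1)$. Then $z$ is bounded, and (14) holds again. $\square$

For $s<p$, denote

$$\Lambda(\sigma)=\Big(1-\frac sp\Big)|\ln\sigma|+\frac sp\ln|\ln\sigma|.$$

**Theorem 1.** *Let MFCQ and the growth condition (5) hold, and let the problem be $s$-smooth at $\bar x$. Let $x_\sigma\to\bar x$ be global solutions of (2) with the barrier (3).*

(i) *If $s\ge p$, or if LICQ and strict complementarity both hold, then*

$$\Delta_\sigma=O(\sigma),\qquad\|x_\sigma-\bar x\|=O(\sigma^{1/p}). \tag{16}$$

(ii) *If $s<p$, then*

$$\gamma\|x_\sigma-\bar x\|^p\le\Delta_\sigma\le\beta\sigma\Lambda(\sigma)+O(\sigma). \tag{17}$$

*Proof.* If $s\ge p$, then $\|x_\sigma\|^s\le\Delta_\sigma/\gamma$ for small $\sigma$. By (14), $z=\Delta_\sigma/\sigma$ satisfies $z\le\beta\ln(1+z/\gamma)+O(1)$, so it is bounded. Under LICQ and strict complementarity, $z$ is bounded because $\beta=0$. Together with (5), this proves (i).

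For (ii), inequality (14) first gives $\Delta_\sigma=O(\sigma|\ln\sigma|)$. Hence, by (5),

$$\|x_\sigma\|^s/\sigma\le K\sigma^{s/p-1}|\ln\sigma|^{s/p}=Ke^{\Lambda(\sigma)}.$$

Substituting this into (14) gives (17). $\square$

For $p=2$, assertion (i) removes the logarithm from (6) whenever the derivatives are Lipschitz. Under exactly the assumptions of [7, Theorem 3], assertion (ii) with $s=1$ gives

$$\Delta_\sigma\le\frac{|A|-\rho}{2}\,\sigma\big(|\ln\sigma|+\ln|\ln\sigma|\big)+O(\sigma).$$

We next show that (17) is attained. Put $h(\sigma)=1$ if $s>1$, and $h(\sigma)=\ln\ln|\ln\sigma|$ if $s=1$. In both cases $h(\sigma)=o(\ln|\ln\sigma|)$.

**Theorem 2.** *Let $1\le s<p$. Let $g_0,\dots,g_m$ be a linearization, with $A=\{1,\dots,m\}$, such that MFCQ holds, $\mathcal M\ne\emptyset$, $C\ne\{0\}$, and at least one of LICQ and strict complementarity fails. Suppose that either*

(a) *$\kappa=s$, or*

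(b) *$\kappa=2<s$, and $g_1,\dots,g_m$ do not span $\mathbb R^n$.*

*Then there is a problem (1) with $C^1$ data which is $s$-smooth at $\bar x=0$, has this linearization, and satisfies (5) with $\gamma=1$ and $U=\mathbb R^n$. Its subproblems are solvable, and their solutions tend to $0$. Along some sequence $\sigma_k\to0+$, every choice of solutions satisfies*

$$\Delta_{\sigma_k}\ge\|x_{\sigma_k}\|^p\ge\beta_\kappa\sigma_k\Lambda(\sigma_k)-O(\sigma_kh(\sigma_k)). \tag{18}$$

*In case (a) with $s>1$, the data are locally of the Hölder class of order $s$.*

*Proof. Step 1: the construction.* Note that $\beta_\kappa>0$. Choose $\bar\mu\in\mathcal M$ whose support $S$ has $\rho$ elements. By convexity of $\mathcal M$, there is also a $\hat\mu\in\mathcal M$ with support $A_+$. Let $\xi$ be a unit vector satisfying (9).

Put $\varepsilon\equiv1$ if $s>1$. If $s=1$, let $\varepsilon$ be the increasing function $\varepsilon(r)=1/\ln\ln(3+1/r)$, with $\varepsilon(0)=0$. In either case $|\ln\varepsilon(\sigma)|=O(h(\sigma))$.

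Fix a small $r_1>0$, and set $r_{k+1}=r_k^{p+1}$ and $d_k=r_k^{s/\kappa}$. Define

$$\begin{aligned}
&z_k=r_k\xi, && w(x)=\|x\|^s\varepsilon(\|x\|) &&\text{in case (a)},\\
&z_k=r_k\zeta+d_k\xi, && w(x)=\|x\|^s+\sum_{i=1}^m\langle g_i,x\rangle^2 &&\text{in case (b)}.
\end{aligned}$$

Here $\zeta$ is a unit vector orthogonal to $g_1,\dots,g_m$, and hence to $g_0$. In both cases $\|z_k\|\sim r_k$.

Let $B_k$ be the open ball with center $z_k$ and radius $d_k/2$. If $r_1$ is small enough, then $r_k/2\le\|x\|\le3r_k/2$ on $B_k$, and the balls have disjoint closures. Set $\chi=0$ outside their union, and on $B_k$ set

$$\chi(x)=\exp\Big(-\frac{v(x)}{1-v(x)}\Big),\qquad v(x)=\frac{4\|x-z_k\|^2}{d_k^2}.$$

Then $0\le\chi\le1$ and $\chi(z_k)=1$. The inequality $e^{-t}\le1/(1+t)$ gives $1-\chi\ge v$ on $B_k$. The data of the problem are

$$f(x)=\langle g_0,x\rangle+\|x\|^p+(1-\chi(x))w(x),$$

$$G_i(x)=\begin{cases}\langle g_i,x\rangle-\chi(x)w(x), & i\in A_+\setminus S,\\ \langle g_i,x\rangle, & i\in S\cup A_0.\end{cases}$$

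*Step 2: smoothness, growth and convergence.* The data are $C^\infty$ away from the origin. Near the origin we distinguish three situations.

- In case (a) with $s>1$, the derivatives of order $j\ge0$ of $\|x\|^p$, $w$ and $\chi w$ are $O(\|x\|^{s-j})$. These functions are therefore of the Hölder class of order $s$.
- If $s=1$, the same functions are $o(\|x\|)$, and their gradients tend to zero.
- In case (b), we have $\chi w=O(d_k^2)=O(\|x\|^s)$ and $(\chi w)'=O(d_k)$ on $B_k$.

In each situation the data are $C^1$ and $s$-smooth, with the prescribed linearization.

On $D$ we have $\langle g_0,x\rangle=-\sum_{i\in S}\bar\mu_iG_i(x)\ge0$. Thus

$$f(x)\ge\|x\|^p+(1-\chi(x))w(x)\quad\forall x\in D, \tag{19}$$

which proves (5). Since $|G_i(x)|\le K\|x\|$ on $\mathbb R^n$, we also have

$$\varphi_\sigma(x)\ge f(x)-m\sigma\ln(K\|x\|)\quad\forall x\in D^0. \tag{20}$$

So $\varphi_\sigma$ is coercive. It also tends to $+\infty$ at the boundary of $D^0$, and hence attains its minimum. By (12), $\varphi_\sigma(\sigma\bar\xi)=O(\sigma|\ln\sigma|)$. Relations (19) and (20) now show first that $x_\sigma$ is bounded, and then that

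$$\|x_\sigma\|^p\le f(x_\sigma)=O(\sigma|\ln\sigma|). \tag{21}$$

*Step 3: a lower bound.* Let $\nu=\beta_\kappa+\rho=|A_+|+|A_0|/\kappa$, so that $\nu\le m$. We claim that there is a $K_1$ such that, for small $\sigma$ and $x\in D^0$,

$$\varphi_\sigma(x)/\sigma\ge\nu|\ln\sigma|-K_1h(\sigma)\quad\text{if }\ \|x\|\le\sigma\ \text{ or }\ \chi(x)=0. \tag{22}$$

For $\|x\|\le\sigma$, this follows from (20). If $\|x\|>\sigma$ and $\chi(x)=0$, then

$$f(x)\ge\sum_{i\in A_+}\hat\mu_i|G_i(x)|+w(x),\qquad w(x)\ge c\,\varepsilon(\sigma)|G_i(x)|^\kappa\quad\forall i\in A_0.$$

It follows that $\pi(x)\le K\varepsilon(\sigma)^{-|A_0|/\kappa}f(x)^\nu$. With $t=f(x)/\sigma$, we obtain

$$\varphi_\sigma(x)/\sigma\ge\nu|\ln\sigma|+(t-\nu\ln t)-Kh(\sigma).$$

The function $t-\nu\ln t$ is bounded below, and (22) follows.

*Step 4: an upper bound.* By (9), $f(z_k)=\|z_k\|^p$, and

$$G_i(z_k)=0\ \ (i\in S),\qquad G_i(z_k)\le-cr_k^s\varepsilon(r_k)\ \ (i\in A_+\setminus S),\qquad G_i(z_k)\le-cd_k\ \ (i\in A_0).$$

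Let $k$ be large and $0<\sigma\le r_k$. By (12), the point $y=z_k+\sigma\bar\xi$ lies in $D^0$ and satisfies

$$f(y)\le\|z_k\|^p+K\sigma,\qquad\pi(y)\ge c\,\sigma^\rho r_k^{s\beta_\kappa}\varepsilon(\sigma)^{|A_+|-\rho}.$$

Hence there is a $K_2$, independent of $k$ and $\sigma$, such that

$$\frac{\varphi_\sigma(x_\sigma)}{\sigma}\le\nu|\ln\sigma|+\frac{\|z_k\|^p}{\sigma}-\beta_\kappa\ln\frac{r_k^s}{\sigma}+K_2h(\sigma). \tag{23}$$

*Step 5: the choice of $\sigma_k$.* Put $a=\beta_\kappa(1-s/p)$, and fix $N>K_1+K_2+\beta_\kappa|\ln a|$. For large $k$, the intermediate value theorem gives $\sigma_k\to0+$ with

$$\|z_k\|^p=\sigma_k\big(\beta_\kappa\Lambda(\sigma_k)-Nh(\sigma_k)\big). \tag{24}$$

Then $r_k^p\sim a\sigma_k|\ln\sigma_k|$. Consequently,

$$\sigma_k\le r_k,\qquad r_{k+1}=o(\sigma_k),\qquad\ln(r_k^s/\sigma_k)=\Lambda(\sigma_k)+(s/p)\ln a+o(1).$$

For $\sigma=\sigma_k$ and large $k$, the right-hand side of (23) is therefore strictly smaller than that of (22).

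It follows that $x=x_{\sigma_k}$ satisfies $\|x\|>\sigma_k$ and belongs to some $B_j$. The relation $r_{k+1}=o(\sigma_k)$ excludes $j>k$. By (21), $\|x\|^p\le f(x)=O(r_k^p)$, which excludes $j<k$. Thus $x\in B_k$.

For large $k$ we have $w\ge r_k^{(s+p)/2}$ on $B_k$, while (19) gives $v(x)w(x)=O(r_k^p)$. As $d_k\le r_k$, this yields $\|x-z_k\|=O(r_k^{1+(p-s)/4})$. Therefore

$$\|x\|^p=\|z_k\|^p+O(r_k^{p+(p-s)/4})=\|z_k\|^p+o(\sigma_k).$$

Together with (24), this proves (18). $\square$

Let us compare (18) with (17). If $s\le2$ or $A_0=\emptyset$, then $\beta_\kappa=\beta$ in case (a). Otherwise $\beta_\kappa=\beta$ in case (b), whose spanning condition can always be arranged by adding one variable. Hence neither the coefficient of $\sigma|\ln\sigma|$ nor that of $\sigma\ln|\ln\sigma|$ in (17) can be lowered. For $s>1$, the bound is attained up to $O(\sigma)$.

*Example 1.* Let $n=m=1$, $g_0=0$, $g_1=-1$, $p=2$ and $1\le s<2$. The construction gives a problem with the single constraint $x\ge0$, satisfying LICQ and quadratic growth, for which

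$$x_{\sigma_k}^2\sim\Delta_{\sigma_k}\sim\Big(\frac1s-\frac12\Big)\sigma_k|\ln\sigma_k|.$$

Thus the estimates (6) are sharp. They remain so if $f'$ is required to be Hölder continuous with any fixed exponent below one. Strict complementarity does not help either: for $n=m=2$, $g_0=(0,1)$ and $g_1=g_2=(0,-1)$, it holds, and $\beta=1$.

The two theorems combine into a complete criterion.

**Corollary 1.** *Fix $s,p\ge1$ and a linearization satisfying MFCQ with $\mathcal M\ne\emptyset$. The estimates (16) hold for all $s$-smooth problems with this linearization and growth of order $p$ if and only if at least one of the following holds: $s\ge p$; $C=\{0\}$; LICQ together with strict complementarity.*

*Proof.* If $C=\{0\}$, then growth of order one holds [2, Lemma 3.24], and Theorem 1(i) with $s=p=1$ implies (16). The other two conditions are sufficient by Theorem 1(i). Necessity follows from Theorem 2(a). $\square$

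The passage to a sequence in Theorem 2 cannot be avoided, because on average the gap is $O(\sigma)$. To see this, put $\psi(\sigma)=(\varphi_\sigma(x_\sigma)-f(\bar x))/\sigma$. Test each of two subproblems at the solution of the other, as in the classical monotonicity argument of [3]. For $\sigma<\sigma'$ this gives

$$\Big(\frac1\sigma-\frac1{\sigma'}\Big)\Delta_\sigma\le\psi(\sigma)-\psi(\sigma')\le\Big(\frac1\sigma-\frac1{\sigma'}\Big)\Delta_{\sigma'}. \tag{25}$$

**Proposition 2.** *Let MFCQ hold, and let $\sigma_k=\theta^k\sigma_0$, with $\theta\in(0,1)$ and $\sigma_0>0$ small. Then*

$$\frac1N\sum_{k=1}^N\frac{\Delta_{\sigma_k}}{\sigma_k}\le\frac{|A|\,|\ln\theta|}{1-\theta}+O(1/N).$$

*In particular, $\liminf_{\sigma\to0+}\Delta_\sigma/\sigma\le|A|$.*

*Proof.* Summing the left inequality in (25) gives

$$(1-\theta)\sum_{k=1}^N\Delta_{\sigma_k}/\sigma_k\le\psi(\sigma_N)-\psi(\sigma_0).$$

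The test point $\sigma\bar\xi$ and (12) give $\psi(\sigma)\le|A||\ln\sigma|+O(1)$. This proves the first assertion, and the second follows on letting $\theta\to1$. $\square$

For infinitely differentiable data, MFCQ can be replaced by a weaker condition, which is also necessary.

**Theorem 3.** *Let $f$ and $G$ be $C^\infty$ near $\bar x$, let $A\ne\emptyset$, and let (5) hold for some $p$. Let $x_\sigma\to\bar x$ be global solutions of (2) with the barrier (3). The following are equivalent.*

(i) *There is a $\nu\ge1$ such that, for every small $\tau>0$, some $y$ satisfies $\|y-\bar x\|\le\tau$ and $G_i(y)\le-\tau^\nu$ for all $i\in A$.*

(ii) *The estimates (16) hold.*

(iii) *As $\sigma\to0+$, the ratio $\Delta_\sigma/\sigma$ converges to a positive rational number.*

*Proof.* By (5), (iii) implies (ii).

Assume (ii), and put $\sigma_k=2^{-k}$. Summing the right inequality in (25) gives $\psi(\sigma_k)\le Kk$ for large $k$. Since $\Delta_{\sigma_k}\ge0$ and the numbers $-G_i(x_{\sigma_k})$ are bounded above, there is an $N\ge1$ such that, for large $k$,

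$$-G_i(x_{\sigma_k})\ge2^{-Nk}\quad\forall i\in A.$$

By (16), also $\|x_{\sigma_k}\|\le2^{-k/(2p)}$ for large $k$. Taking $k=\lceil2p\log_2(1/\tau)\rceil$ proves (i) with $\nu=3pN$.

Now assume (i), and set $\lambda=\nu|A|\ge1$. Shrink $U$ to a closed ball on which the inactive constraints are negative, and define

$$W(t)=\max\{\pi(x)\mid x\in D\cap U,\ f(x)\le t\}.$$

As $f$ is Lipschitz near $0$, (i) gives $W(t)\ge ct^\lambda$ for small $t$.

Fix a rational $a\in(0,1/p)$ and an integer $s>\lambda/a$. With Taylor polynomials $P_i$ satisfying (7), define the semialgebraic function

$$\widetilde W(t)=\max\Big\{\prod_{i\in A}(-P_i(x))\ \Big|\ \|x\|\le t^a,\ P_0(x)\le t,\ P_i(x)\le0\ \ \forall i\in A\Big\}.$$

On the ball $\|x\|\le t^a$, the remainders in (7) are uniformly $o(t^\lambda)$.

By (5), a maximizer $x$ for $W(t)$ lies in this ball when $t$ is small. Each factor of $\pi(x)$ is then at most one, and hence at least $ct^\lambda$. Therefore $P_i(x)=(1+o(1))G_i(x)$ for $i\in A$, and $P_0(x)\le t+o(t)$. For every $\delta>0$ and all small $t$, it follows that

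$$W(t)\le(1+\delta)\widetilde W((1+\delta)t).$$

In particular $\widetilde W(t)\ge ct^\lambda$. The same argument can thus be applied to a maximizer for $\widetilde W(t)$, and it gives

$$\widetilde W(t)\le(1+\delta)W((1+\delta)t).$$

Applying (10) to $\widetilde W$ and letting $\delta\to0$, we obtain $W(t)\sim ct^\alpha$ with a rational $\alpha$. Since $W(t)\to0$, we have $\alpha>0$.

As $A\ne\emptyset$, we have $x_\sigma\ne0$, so $\Delta_\sigma>0$ for small $\sigma$. Also $\pi(x_\sigma)\le W(\Delta_\sigma)$. Use (13), with $y_\sigma$ a maximizer for $W(\alpha\sigma)$. For $z=\Delta_\sigma/(\alpha\sigma)$, it gives

$$\alpha(z-1-\ln z)\le o(1).$$

Hence $z\to1$, which is (iii). $\square$

*Example 2.* For $f(x)=x_1$ and $G(x)=(-x_2,\,x_2-x_1^3)$, there is no Lagrange multiplier at $\bar x=0$. Still, (i) holds, and $\Delta_\sigma=6\sigma$. For $f(x)=x$ and $G(x)=-xe^{-1/x^2}$, with $G(0)=0$, condition (i) fails, and $\Delta_\sigma\sim(2\sigma)^{1/3}$.

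## 3 Error Estimates for the Inverse-Barrier Method

In this section the barrier is (4). Following [7], we express the estimates through the computable quantity

$$E_\sigma=\sigma\sum_{i=1}^m\frac1{-G_i(x_\sigma)}.$$

Under MFCQ, comparison with the point $\bar x+\sigma^{1/2}\bar\xi$ shows that

$$\Delta_\sigma+E_\sigma=O(\sigma^{1/2}). \tag{26}$$

Under MFCQ and quadratic growth, Theorem 7 of [7] gives $\|x_\sigma-\bar x\|=O(E_\sigma^{1/2})$ for twice continuously differentiable data with convex active constraints. The next result removes convexity and covers all $s$ and $p$. Below the threshold $s=p$, the loss is now a power rather than a logarithm.

**Theorem 4.** *Let MFCQ and the growth condition (5) hold, and let the problem be $s$-smooth at $\bar x$. Let $x_\sigma\to\bar x$ be global solutions of (2) with the barrier (4).*

(i) *If $s\ge p$ or $f'(\bar x)\ne0$, then $\Delta_\sigma=O(E_\sigma)$ and $\|x_\sigma-\bar x\|=O(E_\sigma^{1/p})$.*

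(ii) *If $s<p$, then, with $\omega=p+(p-s)/q$,*

$$\Delta_\sigma=O(E_\sigma^{p/\omega}),\qquad\|x_\sigma-\bar x\|=O(E_\sigma^{1/\omega}). \tag{27}$$

*Under these assumptions, the exponents in (27) cannot be increased.*

*Proof.* Suppose that $g_0\ne0$. The equality

$$f'(x_\sigma)+\sigma\sum_{i=1}^mG_i'(x_\sigma)/G_i(x_\sigma)^2=0$$

implies $\max_i\sigma/G_i(x_\sigma)^2\ge c$. Thus $E_\sigma\ge(c\sigma)^{1/2}$, and (26) gives $\Delta_\sigma=O(E_\sigma)$. If $A=\emptyset$, the same bound follows from $\Delta_\sigma\le\varphi_\sigma(0)=O(\sigma)$. In these two cases, all the stated estimates follow from (5) and $E_\sigma\to0$.

Now let $g_0=0$ and $A\ne\emptyset$. Then $\Delta_\sigma>0$ for small $\sigma$. Also MFCQ forces $\mathcal M=\{0\}$, so $A_0=A$. The definable function

$$V(\tau)=\max_{x\in X_\tau}\min_{i\in A}u_i(x,\tau)$$

tends to zero with $\tau$. By Lemma 1(c), it satisfies (11) with $\lambda=1/q$.

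Put $T=K_0(\Delta_\sigma+\|x_\sigma\|^s)$ and $\tau=\Delta_\sigma/(2K_0)$. Lemma 1(a) gives $E_\sigma\ge\sigma/V(T)$. Lemma 1(b), applied to a maximizer for $V(\tau)$, gives $y\in D^0$ with

$$\Delta_\sigma\le\varphi_\sigma(y)\le\Delta_\sigma/2+K\sigma/V(\tau).$$

Consequently,

$$\Delta_\sigma\le KE_\sigma\frac{V(T)}{V(\tau)}\le KE_\sigma\Big(1+\frac{\|x_\sigma\|^s}{\Delta_\sigma}\Big)^{1/q}.$$

By (5), $\|x_\sigma\|^s=O(\Delta_\sigma^{s/p})$. This proves (i) and (27).

For sharpness, first let $1<s<p$. Take the problem constructed in Theorem 2 for $n=2$, $m=1$, $g_0=0$, $g_1=(-1,0)$, $\xi=(1,0)$ and $\kappa=q$. Now $\varphi_\sigma(x)=f(x)+\sigma/x_1$. By (19) and comparison with $\sigma^{1/2}\bar\xi$, the subproblems are solvable and their solutions tend to $0$.

Set $\sigma_k=(3r_k^p)^{1+1/q}$. Since $\sigma_k/d_k=O(r_k^\omega)$ and $\omega>p$, we have $\varphi_{\sigma_k}(z_k)\le2r_k^p$ for large $k$. For $x\in D^0$ outside $B_k$, there are three possibilities.

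- If $\chi(x)=0$, then $\varphi_{\sigma_k}(x)\ge x_1^q+\sigma_k/x_1\ge\sigma_k^{q/(q+1)}=3r_k^p$.
- If $x\in B_j$ with $j<k$, then $\varphi_{\sigma_k}(x)\ge(r_{k-1}/2)^p$.
- If $x\in B_j$ with $j>k$, then $\varphi_{\sigma_k}(x)\ge\sigma_k/(2r_{k+1})\ge r_k^{p/q-1}$.

Each of these bounds exceeds $2r_k^p$ for large $k$, so $x_{\sigma_k}\in B_k$. Hence

$$\|x_{\sigma_k}\|\ge r_k/2,\qquad\Delta_{\sigma_k}\ge(r_k/2)^p,\qquad E_{\sigma_k}\le2\sigma_k/d_k=O(r_k^\omega),$$

and both estimates in (27) are attained in order. All these problems are also 1-smooth, so letting $s$ decrease to one proves optimality of the exponents for $s=1$. $\square$

## 4 Concluding Remarks

Under MFCQ and growth of order $p$, the log-barrier method has the rate of the convex case as soon as the order of smoothness reaches $p$. Below this threshold, (17) describes the worst case. This settles the question raised in [7].

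Global optimality of $x_\sigma$ cannot simply be replaced by local optimality. Take $p>1$, $G(x)=-x$, and $f(x)=|x|^p(2+\sin(4p\ln|x|))$, with $f(0)=0$. This problem is $p$-smooth and has growth of order $p$. However, $f$ has positive strict local minimizers accumulating at $0$, and each of them is a limit of local minimizers of $\varphi_\sigma$. Local solutions of (2) can therefore approach $\bar x$ arbitrarily slowly.

One constant remains undetermined. For $s>2$ and $A_0\ne\emptyset$, the problems attaining (17) are $s$-smooth at $\bar x$, but are not of the Hölder class of order $s$. Within that smaller class, Theorem 2(a) shows that the order $\sigma|\ln\sigma|$ is still sharp for $s<p$. Our results only place its best coefficient between $(1-s/p)\beta_s$ and $(1-s/p)\beta_2$.
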